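\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Causal Effects under Spillover and Contagion:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhadra and Schweinberger (2025) expressed causal effects in populations with
spillover and contagion in closed form. This note gives a short, self-contained
proof of their main theorem, built on one matrix identity and one application
of the Cauchy--Schwarz inequality. The argument works at each population size,
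uses no convergence theorem, and needs weaker assumptions on degrees and
moments. It also shows that their expression for the total causal effect omits
a term due to isolated units, and determines exactly when that expression is
valid.
\end{abstract}

\noindent{\it Keywords:} Harmonic Mean Degree, Impact Matrix, Interference,
Markov Random Field

\section{Introduction}

When units interact, an intervention can reach people who never received it.
Suppose that an agency trains some farmers in irrigation and records their
harvests. A trained farmer may pass the instructions on to a neighbor
(spillover). A good harvest may also prompt the neighbor to invest more, and
the neighbor's success may encourage others, including the first farmer
(contagion).

\citet{BS}, henceforth BS, described the combined result of these processes
when the conditional means of the outcomes are linear. To define their causal
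effects, let $Y(x)\in\R^N$ be the potential outcomes under interventions
$x\in\{0,1\}^N$, let $X$ be the assigned interventions, and collect all
contrasts in the $N\times N$ matrix $\Delta$ with entries
\[
\Delta_{j,i}:=Y_j(x_i=1;X_{-i})-Y_j(x_i=0;X_{-i}).
\]
The ego, total, and alter effects in a population of size $N$ are
\begin{equation}\label{effects}
\tau_{E,N}:=\frac1N\,\E[\tr\Delta],\qquad
\tau_{T,N}:=\frac1N\,\E[\one^\top\Delta\one],\qquad
\tau_{A,N}:=\tau_{T,N}-\tau_{E,N}.
\end{equation}
The effects $\tau_E$, $\tau_T$, and $\tau_A$ of BS are their limits as
$N\to\infty$.

\subsection{Contributions}

The only earlier proof of Theorem 1 of BS that we know is their own. It solves
for the mean outcomes and then computes the ego and total effects in two
separate entrywise calculations. Its longest part shows that one term of the
ego effect vanishes. That part runs through a chain of six estimates, including
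a truncation and a reduction to the minimum degree, obtains convergence in
probability, and appeals to Vitali's theorem.

This note does three things:
\begin{enumerate}
\item It reads all effects off a single formula for the conditional mean of
$\Delta$, with no entrywise calculations (Theorems 1.1 and 1.2).
\item It replaces the chain of estimates and Vitali's theorem by a one-line
inequality, obtained by applying Cauchy--Schwarz to the expectation and the sum
over pairs of units at once (Theorem 1.3). This is the main simplification.
The inequality holds for every $N$, and its constant is best possible
(Section~\ref{sec:unrestricted}).
\item It corrects the expression for $\tau_T$. As printed, that expression is
false when there is spillover and a non-vanishing fraction of units is isolated
(Section~\ref{sec:households}). We prove an exact identity that yields the
printed expression in every case in which the latter is true.
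\end{enumerate}

The ingredients have precedents. The identification step is the usual
ignorability argument, as in BS. Averaging the conditional means and solving
the resulting linear system is Lemma 1 of BS, and is familiar from conditional
autoregressions \citep{Besag,RueHeld}. Summarizing a matrix of impacts by its
trace and its entry sum is the approach of \citet{LeSagePace}, whose impact
matrix for the spatial Durbin model has the form \eqref{key} below.
\citet[Example 2]{HLW} evaluate the effects \eqref{effects} in this way for
linear structural models, and \citet{Mate} gives a counterfactual reading of
the diagonal impacts in spatial autoregressions. In work on estimation in
linear-in-means models, \citet[Section 4]{WJ} bound traces by Cauchy--Schwarz
in terms of the Frobenius norm of the row-normalized adjacency matrix, and
relate that norm to the harmonic mean degree; see also \citet{HL}. The proofs
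below do not rely on any of these results.

\subsection{Notation}

Potential outcomes are integrable, and the observed outcomes are $Y=Y(X)$. The
subscript $-i$ deletes coordinate $i$. Connections are recorded in a random
symmetric matrix $Z\in\{0,1\}^{N\times N}$ with zero diagonal. Unit $i$ has
degree $N_i:=\sum_jZ_{i,j}$ and is isolated if $N_i=0$, in which case we set
$1/N_i:=0$, as BS do. The row-normalized matrix $W$ has entries
$W_{i,j}:=Z_{i,j}/N_i$. We write $I$ for the identity matrix, $\one$ for the
vector of ones, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and
Frobenius norms. Only values $z$ with $\Prob(Z=z)>0$ are considered.

\section{Exact Expressions for Causal Effects}

We work under the two conditions of Theorem 1 of BS.

\begin{condition}\label{c1}
$X$ and $\{Y(x):x\in\{0,1\}^N\}$ are independent given $Z$. For all $x$ and
$z$, if $\Prob(X_{-i}=x_{-i}\mid Z=z)>0$ for some $i$, then
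$\Prob(X=x\mid Z=z)>0$.
\end{condition}

\begin{condition}\label{c2}
There are $\alpha\in\R^N$, $\beta,\gamma,\delta\in\R$, and scaling constants
$c_{N,i}(Z)>0$ such that
\[
\E[Y_i\mid X,Y_{-i},Z]
=\alpha_i+\beta X_i+\gamma\,(WX)_i+\delta\,c_{N,i}(Z)\,(ZY)_i,
\qquad i=1,\dots,N.
\]
\end{condition}

The weights $\beta$, $\gamma$, and $\delta$ measure the main effect, spillover,
and contagion. Put
\[
\mu(x,z):=\E[Y\mid X=x,Z=z],\qquad M:=M(\delta,Z):=(I-\delta\,CZ)^{-1},
\]
where $C:=\diag(c_{N,1}(Z),\dots,c_{N,N}(Z))$. The inverse exists, for
instance, if $|\delta|\,c_{N,i}(Z)\,\|Z\|_2<1$ for all $i$ or if
$|\delta|\,c_{N,i}(Z)\,N_i<1$ for all $i$, because the spectral norm or the
largest absolute row sum of $\delta CZ$ is then less than $1$. The theorem
involves three averages:
\[
p_N:=\frac1N\sum_{j}\Prob(N_j=0),\qquad
h_N:=\frac1N\sum_{j}\E\Big[\frac1{N_j}\Big],\qquad
r_N:=\frac1N\,\E\Big[\sum_{i,j}\frac{M_{i,j}Z_{i,j}}{N_j}\Big].
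\]
They are the expected fraction of isolated units, the mean reciprocal degree,
and the weight of spillover that returns to the treated unit by contagion.

\begin{theorem}\label{t1}
Suppose that Conditions \ref{c1} and \ref{c2} hold and that $M$ exists.
\begin{enumerate}
\item The effects \eqref{effects}, and hence their limits, are identified: for
all $i$ and $j$,
\[
\E[\Delta_{j,i}]=\E[\mu_j(x_i=1,X_{-i},Z)-\mu_j(x_i=0,X_{-i},Z)].
\]
\item For every $N$,
\begin{equation}\label{key}
\E[\Delta\mid X,Z]=M(\beta I+\gamma W),
\end{equation}
and consequently
\[
\tau_{E,N}=\frac{\beta}{N}\,\E[\tr M]+\gamma\,r_N,\qquad
\tau_{T,N}=\frac{\beta+\gamma}{N}\,\one^\top\E[M]\,\one-\gamma\,p_N.
\]
\item For every $N$,
\begin{equation}\label{cs}
r_N^2\;\le\;h_N\,\frac{\E\|M\|_F^2}{N}\;\le\;h_N\,\E\|M\|_2^2.
\end{equation}
In particular, if $\min_jN_j\to\infty$ in probability and $\|M\|_2^2$ is
uniformly integrable, then $p_N$, $h_N$, and $r_N$ tend to $0$, and
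\[
\tau_{E,N}=\frac{\beta}{N}\,\E[\tr M]+o(1).
\]
\end{enumerate}
\end{theorem}

BS state their theorem in terms of limits, whose existence they take for
granted. Letting $N\to\infty$ above gives their identification result and both
of their expressions for $\tau_E$. Their expression
\begin{equation}\label{printed}
\tau_T=(\beta+\gamma)\lim_{N\to\infty}\frac1N\,\one^\top\E[M]\,\one
\end{equation}
holds if and only if $\gamma\,p_N\to0$. This covers all graphs without isolated
units, as well as the setting of part 3.

BS write the degree assumption of part 3 as $1/\min_jN_j=o_P(1)$, where $1/0$
has to be read as $\infty$ (Section~\ref{sec:households}). By \eqref{cs}, less
is needed. It suffices that $h_N\to0$, which allows $o(N)$ units to have small
degrees, and that $\E\|M\|_2^2$ be bounded.

Theorem 2 of BS replaces $Z$ by $P:=\E[Z]$, under the assumptions of part 3.
It also holds under these weaker assumptions.

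\begin{theorem}\label{t2}
In the setting of Theorem \ref{t1}, suppose that $h_N\to0$, that
$\sup_N\E\|M\|_2^2<\infty$, and that $\|M-M(\delta,P)\|_2\to0$ in probability.
Then
\[
\tau_{E,N}=\frac{\beta}{N}\tr M(\delta,P)+o(1),\qquad
\tau_{T,N}=\frac{\beta+\gamma}{N}\,\one^\top M(\delta,P)\,\one
-\gamma\,p_N+o(1).
\]
\end{theorem}

Under the assumptions of part 3 we have $p_N\to0$, so the expressions of BS
follow unchanged.

\section{Examples}

The examples use a common scaling constant $c$ with $|\delta|\,c\,\|Z\|_2<1$,
so that $M$ is symmetric and positive definite. To obtain a model satisfying
both conditions, let
\[
Y(x):=M(\beta I+\gamma W)x+\varepsilon,\qquad
\varepsilon\mid Z\sim\mathcal N(0,M),
\]
and let $X$ be uniform on $\{0,1\}^N$ and independent of $(\varepsilon,Z)$.
Condition \ref{c2} holds with $\alpha=0$ because the precision matrix of
$\varepsilon$ given $Z$ is $I-\delta cZ$.

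\subsection{Contagion within Households}\label{sec:households}

Following BS, divide the population into pairs, connect the members of each
pair independently with probability $\chi\in(0,1)$, and take $c=1$ and
$|\delta|<1$. The matrix \eqref{key} is block diagonal. Its blocks for
unconnected and connected pairs are, respectively,
\[
\begin{pmatrix}\beta&0\\0&\beta\end{pmatrix}
\qquad\text{and}\qquad
\frac1{1-\delta^2}
\begin{pmatrix}\beta+\gamma\delta&\gamma+\beta\delta\\
\gamma+\beta\delta&\beta+\gamma\delta\end{pmatrix}.
\]
Their diagonal entries and row sums give
\[
\tau_E=(1-\chi)\,\beta+\chi\,\frac{\beta+\gamma\delta}{1-\delta^2},\qquad
\tau_T=(1-\chi)\,\beta+\chi\,\frac{\beta+\gamma}{1-\delta}.
\]
The ego effect agrees with BS. For the total effect, they obtain
$(\beta+\gamma)(1+\chi\delta/(1-\delta))$ from \eqref{printed}, which equals
$\tau_T+\gamma(1-\chi)$. The discrepancy can be seen directly when
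$\beta=\delta=0$. Treating a unit then shifts its partner's outcome by $\gamma$
if the two are connected and does nothing otherwise. Thus $\tau_T=\chi\gamma$,
whereas \eqref{printed} gives $\gamma$.

In this example $\|M\|_2$ is bounded and $\Prob(\min_jN_j=0)\to1$, yet
$r_N=\chi\delta/(1-\delta^2)$. So the convention $1/0:=0$ cannot be applied to
the assumption $1/\min_jN_j=o_P(1)$.

\subsection{Contagion without Restrictions}\label{sec:unrestricted}

Large degrees alone do not make $r_N$ small. On the complete graph with
$\delta c=1/N$,
\[
M=\frac{N}{N+1}\,(I+\one\one^\top),\qquad r_N=\frac N{N+1},\qquad
h_N\,\frac{\|M\|_F^2}{N}=\frac{N+3}{N-1}\;r_N^2.
\]
Hence some control of $M$ is necessary, and the constant $1$ in the first
inequality of \eqref{cs} cannot be lowered.

Under spectral scaling, that control is automatic, and \eqref{key} gives a rate
for the ego effect under any law of $Z$.

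\begin{corollary}\label{cor}
Suppose that Conditions \ref{c1} and \ref{c2} hold with $|\delta|<1$ and with
$c_{N,i}(Z)=1/\|Z\|_2$ whenever $Z\ne0$. Then
\[
|\tau_{E,N}-\beta|\le
\frac{|\beta|\,\delta^2+|\gamma\delta|}{1-|\delta|}\;h_N.
\]
If the connections are independent and all expected degrees are at least $d>0$,
then $h_N\le6/d$.
\end{corollary}

This contains Corollary 1.1 of BS, which asserts that $\tau_E=\beta$ for
low-rank random graphs with expected degrees of order at least $\log N$.
Neither low rank nor spectral concentration of $Z$ is needed for that
conclusion.

\section*{Supplementary Materials}

All proofs follow the references. Section S1 is the entire proof of the main
theorem.

\newpage
\begin{center}
{\Large\bf Supplement to ``Causal Effects under Spillover and Contagion:
A Short Proof''}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
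\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Theorem 1}

\noindent{\it Proof of Theorem 1.1.}
By Condition \ref{c1}, the support of $X$ given $Z=z$ is closed under changing
one coordinate, so it is all of $\{0,1\}^N$. Conditional independence and
$Y=Y(X)$ therefore give, for all $x$ and $x'$,
\[
\E[Y(x)\mid X=x',Z=z]=\E[Y(x)\mid X=x,Z=z]=\mu(x,z).
\]
Let $x$ be $x'$ with coordinate $i$ set to $1$ and to $0$, and subtract:
\begin{equation}\label{ident}
\E[\Delta_{j,i}\mid X,Z]=\mu_j(x_i=1,X_{-i},Z)-\mu_j(x_i=0,X_{-i},Z).
\end{equation}
Now take expectations.

\medskip
\noindent{\it Proof of Theorem 1.2.}
Averaging Condition \ref{c2} over the outcomes given $(X,Z)$ shows that
$\mu=\mu(x,Z)$ satisfies $\mu=\alpha+(\beta I+\gamma W)x+\delta CZ\mu$, that is,
\[
\mu(x,Z)=M\alpha+M(\beta I+\gamma W)\,x.
\]
Substituting into \eqref{ident} gives \eqref{key}. Its trace yields
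$\tau_{E,N}$, since $\E[\tr(MW)]=Nr_N$.

Let $u$ be the indicator vector of the isolated units. Then $W\one=\one-u$.
Also $Zu=0$, so $Mu=u$. Hence
\[
M(\beta I+\gamma W)\,\one=(\beta+\gamma)\,M\one-\gamma\,u.
\]
Multiplying by $\one^\top/N$ and taking expectations yields $\tau_{T,N}$.

\medskip
\noindent{\it Proof of Theorem 1.3.}
Apply the Cauchy--Schwarz inequality to $N^{-1}\E\sum_{i,j}$ and use
$\sum_iZ_{i,j}^2=N_j$:
\[
r_N^2\le\Big(\frac1N\,\E\sum_{i,j}\frac{Z_{i,j}^2}{N_j^2}\Big)
\Big(\frac1N\,\E\sum_{i,j}M_{i,j}^2\Big)=h_N\,\frac{\E\|M\|_F^2}{N}.
\]
Each column of $M$ has length at most $\|M\|_2$, which completes \eqref{cs}.
Finally, uniform integrability implies that $\E\|M\|_2^2$ is bounded, and the
degree assumption implies $h_N+p_N\to0$, because
$h_N+p_N\le1/k+\Prob(\min_jN_j<k)$ for every $k\ge1$. So $r_N\to0$.
\hfill$\square$

\section{Proof of Theorem 2}

Let $D_N:=\|M-M(\delta,P)\|_2$. The non-random numbers $\|M(\delta,P)\|_2$ are
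at most $\|M\|_2+D_N$, which is bounded in probability, so they are bounded.
Hence $\sup_N\E[D_N^2]<\infty$. For every $\epsilon>0$,
\[
\E[D_N]\le\epsilon+\sqrt{\E[D_N^2]\;\Prob(D_N>\epsilon)},
\]
so $\E[D_N]\to0$. Every $N\times N$ matrix $A$ satisfies $|\tr A|\le N\|A\|_2$
and $|\one^\top A\one|\le N\|A\|_2$. Replacing $M$ by $M(\delta,P)$ therefore
changes $\E[\tr M]/N$ and $\one^\top\E[M]\one/N$ by at most $\E[D_N]$. Since
$r_N\to0$ by \eqref{cs}, the claim follows from Theorem 1.2.
\hfill$\square$

\section{Proof of Corollary 1}

If $Z=0$, the matrix \eqref{key} is $\beta I$ and contributes nothing to
$\tau_{E,N}-\beta$. Otherwise, let $A:=Z/\|Z\|_2$, let $n$ be the number of
non-isolated units, and let $s:=\sum_jN_j=\|Z\|_F^2$. The Rayleigh quotient of
$Z$ at the indicator vector of the non-isolated units is $s/n$, so
$\|Z\|_2\ge s/n$. Together with the arithmetic--harmonic mean inequality, this
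gives
\[
\|A\|_F^2\le\frac{n^2}{s}\le\sum_j\frac1{N_j}=\|W\|_F^2.
\]
Put $B:=\beta\delta A+\gamma W$, which has zero diagonal. Using
$M=I+\delta MA$ twice,
\[
M(\beta I+\gamma W)=\beta I+MB=\beta I+B+\delta MAB.
\]
Since $\|M\|_2\le1/(1-|\delta|)$,
\[
\big|\tr\big(M(\beta I+\gamma W)\big)-N\beta\big|
\le|\delta|\,\|M\|_2\,\|A\|_F\,\|B\|_F
\le\frac{|\beta|\,\delta^2+|\gamma\delta|}{1-|\delta|}\,\sum_j\frac1{N_j}.
\]
Dividing by $N$ and taking expectations proves the first claim.

If the connections are independent, then $N_j$ has variance at most
$d_j:=\E[N_j]\ge d$. By Chebyshev's inequality,
$\E[1/N_j]\le2/d_j+\Prob(N_j<d_j/2)\le6/d$.
\hfill$\square$

\end{document}
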